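# Formulation Size of Price Coordination under Finite-Mixture Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, He, and Tawarmalani (2026) formulate discrete pricing under the finite-mixture logit (FML) model using exponentially many coordinating inequalities. With $m$ segments, $n$ products, and $d$ price levels, the standard lifting of their linear programming (LP) relaxation has order $mn^2d^2$ inequalities. We study how far this number can be reduced without changing the relaxation. For every instance with $n\ge3$, any lifting needs at least $m\lfloor (n-1)^2/4\rfloor(d-1)$ inequalities. We construct an exact lifting with $mn^2d^{1+o(1)}$ inequalities whenever $\log\Lambda\le d^{o(1)}$, where $\Lambda$ is the largest ratio between two attraction decrements of one product in one segment. This condition holds, for example, when an equally spaced price grid is refined on a fixed interval. The construction allows arbitrary real data, which it handles using Behrend's spheres. In contrast, for $n\ge2$, the convex hull that retains the one-hot price vector of a single product always needs $(n-1)d(d-1)$ inequalities, so its known formulation is nearly optimal.

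**Key words:** pricing optimization, finite-mixture logit, extended formulations, unary binarization

## 1. Introduction

Pricing for one logit segment is a linear program. The difficulty under the FML model comes from requiring all segments to face the same prices. Zhu et al. (2026) enforce this requirement through *coordinating inequalities*, which link each unary price variable to the choice probabilities of each segment. They show that the resulting relaxation dominates the usual factorable and fractional programming relaxations.

The relaxation is large. It has exponentially many linear inequalities in its original variables. Lifting it with one variable per bilinear term gives size $O(mn^2d^2)$, and Zhu et al. instead generate the inequalities as needed. They also suggest refining the price grid to approach continuous pricing, in which case the dependence on $d$ becomes important.

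This paper asks which factors in $mn^2d^2$ are necessary. For $n\ge3$, the factor $mn^2d$ is necessary on every instance. The second factor of $d$ can be removed almost entirely, provided that the attraction decrements along a ladder do not span too many orders of magnitude.

### 1.1. Literature Review

He et al. (2025) relate convex hulls of fractional functions to those of polynomials, and obtain the two-level version of the relaxation studied here. He and Tawarmalani (2022) derive envelopes over products of simplices from the staircase triangulation. Zhu et al. (2026) combine these tools and also give a one-hot formulation based on transportation constraints. We know of no earlier lifting of the coordinating inequalities that is subquadratic in $d$, and of no lower bound beyond the dimension.

Yannakakis (1991) connects formulation size with nonnegative factorizations of slack matrices. Our lower bounds use the standard fooling-set method, for which see Fiorini et al. (2013).

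Symmetry can reduce formulation size sharply. Examples include regular polygons (Ben-Tal and Nemirovski 2001), the permutahedron (Goemans 2015), and other polytopes built from reflections (Kaibel and Pashkovich 2011). Goemans's method is the closest to our problem. With the merging network of Batcher (1968), it represents the single unweighted sum $\sum_{r,t}\min\{u_r,v_t\}$ for sorted vectors in size $O(d\log d)$. Price coordination requires every row sum separately, with real weights.

Real data can destroy such savings. A regular $d$-gon needs $O(\log d)$ inequalities, whereas a generic one needs $\Omega(\sqrt d)$ (Fiorini et al. 2012). Shitov (2014) and Kwan et al. (2022) obtain savings without symmetry by sharing factors among distant parts of a slack matrix and absorbing the errors. We borrow this idea. We also use the sphere argument of Behrend (1946), in a role similar to its use for induced matchings by Alon et al. (2012).

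### 1.2. Contributions

Throughout, the size of a formulation is its number of inequalities.

1. For every instance with $n\ge3$, every lifting of the relaxation has size $\Omega(mn^2d)$ (Theorem 1). Sharing auxiliary variables among segments or product pairs therefore cannot improve the dependence on $m$ or $n$.
2. We give an exact lifting of size $mn^2d\,\bigl(2^{O(\log^{2/3}d)}+O(\log d\log\Lambda)\bigr)$ (Theorem 2). When $\log\Lambda\le d^{o(1)}$, this matches the lower bound up to a factor $d^{o(1)}$.
3. For every instance with $n\ge2$, the one-hot formulation of Zhu et al. for one segment and one product is optimal up to a factor $d/(d-1)$, as long as the one-hot variables are retained (Theorem 3).

## 2. Price Coordination under FML

Product $j\in[n]$ has admissible prices $p_{j1}<\dots<p_{jd}$, where $d\ge2$. Its attraction to segment $c\in[m]$ at price $p$ is $e^{a_{cj}-b_{cj}p}$, where $b_{cj}>0$. Define the largest total attraction and the *attraction decrements* by

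$$
\bar D^c=1+\sum_j e^{a_{cj}-b_{cj}p_{j1}},\qquad
w^c_{jr}=e^{a_{cj}-b_{cj}p_{jr}}-e^{a_{cj}-b_{cj}p_{j,r+1}}>0\quad(r\in[d-1]).
$$

The unary variable $z_{jr}$ indicates that the price of product $j$ exceeds $p_{jr}$. The total attraction is then $D^c=\bar D^c-\sum_{j,r}w^c_{jr}z_{jr}$. The variables $\rho^c$ and $y^c_{jr}$ represent $1/D^c$ and $z_{jr}/D^c$.

Let $\mathcal R$ be the LP relaxation of the formulation (PriceConv) of Zhu et al. It consists of the points $(z,(\rho^c,y^c)_{c})$ with $1\ge z_{j1}\ge\dots\ge z_{j,d-1}\ge0$ that satisfy the constraints below for each segment. We suppress the index $c$. The first group is

$$
\bar D\rho-\sum_{j,r}w_{jr}y_{jr}=1,\qquad \rho\ge y_{j1}\ge\dots\ge y_{j,d-1}\ge0\quad(j\in[n]).\tag{1}
$$

With $A_{ik}=\bar Dy_{ik}-\sum_rw_{ir}y_{i,\max\{k,r\}}$, the coordinating inequalities for $i\in[n]$ and $k\in[d-1]$ are

$$
z_{ik}\le A_{ik}-\sum_{j\ne i}\sum_rw_{jr}\max\{0,\,y_{ik}+y_{jr}-\rho\},\tag{2a}
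$$

$$
z_{ik}\ge A_{ik}-\sum_{j\ne i}\sum_rw_{jr}\min\{y_{ik},y_{jr}\}.\tag{2b}
$$

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose feasible set projects onto $P$. As usual, equations are free and coefficients are real.

Our upper bound depends on the *spread*

$$
\Lambda=\max_{c,j,r,r'}\;w^c_{jr}/w^c_{jr'}.
$$

Since $w^c_{jr}$ is the integral of $b_{cj}e^{a_{cj}-b_{cj}p}$ between consecutive prices,

$$
\ln\Lambda\le\max_{c,j}\Bigl\{b_{cj}(p_{jd}-p_{j1})+\ln\frac{\max_r(p_{j,r+1}-p_{jr})}{\min_r(p_{j,r+1}-p_{jr})}\Bigr\}.
$$

In particular, $\Lambda$ stays bounded when equally spaced ladders are refined on fixed intervals. Below, $\log$ has base two.

## 3. Bounds on Formulation Size

Section 3.1 gives the lower bound for $\mathcal R$, Section 3.2 gives the construction, and Section 3.3 treats the one-hot hull. Proofs of the theorems and of Proposition 1 are in the e-companion.

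### 3.1. A lower bound for every instance

**Theorem 1.** *For every instance with $n\ge3$,*

$$
\operatorname{xc}(\mathcal R)\ge m\left\lfloor\frac{(n-1)^2}{4}\right\rfloor(d-1).
$$

At an integral point, all segments have the same tight inequalities. To obtain the factor $m$, the proof uses fractional points at which one segment is perturbed while the common variables $z$ stay fixed.

### 3.2. An exact lifting for long price ladders

For $w\in\mathbb R_+^{d-1}$, define

$$
Q(w)=\left\{(\rho,u,v,\eta)\;\middle|\;
\begin{aligned}
&\rho\ge u_1\ge\dots\ge u_{d-1}\ge0,\quad \rho\ge v_1\ge\dots\ge v_{d-1}\ge0,\\
&\eta_r\le\textstyle\sum_t w_t\min\{u_r,v_t\}\quad\text{for } r\in[d-1]
\end{aligned}\right\}.
$$

This cone captures the interaction of two products in (2). Its direct lifting uses a variable for each of the $(d-1)^2$ minima.

**Proposition 1.**

*(i) If $w$ is a positive multiple of a vector of nonnegative $L$-bit integers, then $\operatorname{xc}(Q(w))=O(Ld\log d)$.*

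*(ii) If $w$ is a positive real vector with $\max_t w_t\le\Lambda\min_t w_t$, then*

$$
\operatorname{xc}(Q(w))\le d\,2^{O(\log^{2/3}d)}+O(d\log d\log\Lambda).
$$

We outline the argument. Each linear inequality on $\eta$ has a slack function on the $d\times d$ grid of price pairs. This function vanishes to the southwest and northeast of a reference point, and grows along the antidiagonal. Blocks on a common antidiagonal can therefore share auxiliary variables, because the slack at a distant block absorbs the error made there. Doing this at every dyadic scale proves (i).

Exact logit attractions are generally irrational, so (i) does not cover them. Rounding leaves a small residual, which destroys the symmetry between blocks. To recover the residual exactly, we partition the grid in two ways, each with $d^{1+o(1)}$ classes. The two classes of a point together identify its residual. Behrend's spheres ensure that the other classes involved in this identification lie where the slack is positive. Two inequalities per class then suffice, in place of inequalities for each pair of classes.

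**Theorem 2.** *There is an absolute constant $C$ such that every instance satisfies $\operatorname{xc}(\mathcal R)\le mn^2g(d,\Lambda)$, where*

$$
g(d,\Lambda)=d\bigl(2^{C\log^{2/3}d}+C\log d\log\Lambda\bigr).
$$

*For one segment $c$ and one product $i$, the system (1)–(2) has a lifting of size at most $n\,g(d,\Lambda)$.*

Together, the two theorems give the following.

**Corollary 1.** *If $n\ge3$ and $\log\Lambda\le d^{o(1)}$, then $\operatorname{xc}(\mathcal R)=mn^2d^{1+o(1)}$ as $d\to\infty$, uniformly in $m$ and $n$.*

The lifting projects exactly onto $\mathcal R$. Imposing integrality on $z$ therefore gives a mixed-integer formulation with the same binary variables and the same LP bound as (PriceConv).

**Remark 1.** The *individual hull* is the convex hull of the price of product $i$ together with $(\rho^c,y^c)$, taken over all price vectors. By Theorem 3 of Zhu et al., it is an affine image of (1)–(2) for that segment and product. Its dimension is at least $n(d-1)$. Hence its extension complexity is $nd^{1+o(1)}$ when $\log\Lambda\le d^{o(1)}$.

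**Remark 2.** Consider measures of mass $\rho$ on points $X_0<\dots<X_{d-1}$ and $Y_0<\dots<Y_{d-1}$, with tail masses $u$ and $v$. The monotone coupling minimizes their quadratic transport cost. That cost is thus a linear function minus

$$
2\sum_r(X_r-X_{r-1})\sum_t(Y_t-Y_{t-1})\min\{u_r,v_t\}.
$$

The bounds of Proposition 1 therefore apply to its epigraph, with $w$ the gaps of $Y$ and with no condition on $X$.

### 3.3. Unary versus one-hot coordination

Fix a segment and a product $i$. Let $\lambda_{jl}$ indicate that product $j$ has price $p_{jl}$, and let

$$
\mathcal H_i=\operatorname{conv}\{(\lambda_i,\rho,s)\mid \rho=1/D,\ s=\rho\lambda,\ \lambda\text{ encodes a price vector}\}.
$$

Proposition 2 of Zhu et al. describes $\mathcal H_i$ using one nonnegative $d\times d$ transportation matrix for each $j\ne i$. For $n\ge2$, its other sign constraints follow from its equations, so it has size $(n-1)d^2$.

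**Theorem 3.** *For every instance with $n\ge2$, $\operatorname{xc}(\mathcal H_i)\ge(n-1)d(d-1)$.*

The coordinating inequalities concern only the events that a price exceeds a threshold. These events are nested, which permits the sharing in Proposition 1. The hull $\mathcal H_i$ must also bound the event that the price equals a given level, and these events are disjoint.

## 4. Conclusions

For $n\ge3$, the price coordination relaxation needs order $mn^2d$ inequalities on every instance. This is attainable up to a factor $d^{o(1)}$ when $\log\Lambda\le d^{o(1)}$. The one-hot hull admits no comparable saving.

The upper bounds are asymptotic. Their constants are too large to help on ladders with five or twenty prices, and we do not bound the number of nonzero coefficients in the equations. For such short ladders, the relevant result is Theorem 1, which places the direct lifting within a factor $O(d)$ of optimal. We leave open whether the dependence on $\Lambda$ can be removed and whether $2^{O(\log^{2/3}d)}$ can be replaced by a power of $\log d$.

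---

# E-Companion: Proofs

## EC.1. Proof of Theorem 1

We use the fooling-set bound in the following form.

**Lemma 1.** *Let $f_1,\dots,f_N$ be affine functions, each with minimum zero on a polyhedron $P$. Suppose that points $P_1,\dots,P_N\in P$ satisfy $f_a(P_a)>0$ for all $a$, and $f_a(P_b)f_b(P_a)=0$ for $a\ne b$. Then $\operatorname{xc}(P)\ge N$.*

*Proof.* Fix a lifting of $P$ and a lift of each $P_a$. By LP duality, each $f_a$ equals a nonnegative combination of the slacks of the lifting. Assign to $a$ an inequality that has a positive multiplier in $f_a$ and positive slack at the lift of $P_a$. If $a\ne b$ received the same inequality, both $f_a(P_b)$ and $f_b(P_a)$ would be positive. ∎

**Proof of Theorem 1.** Partition the products into $I$ and $J$ with $|I|=\lfloor(n-1)/2\rfloor$. Number the unary coordinates of $J$ by $t=1,2,\dots$, product by product and in increasing order within each product. Put $T=(|J|-1)(d-1)$. We index the fooling set by

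$$
(c,i,k)\in[m]\times I\times\{0,\dots,T-1\}.
$$

There are $m\lfloor(n-1)^2/4\rfloor(d-1)$ such triples.

*The inequalities.* By (2a), the following function is nonnegative on $\mathcal R$:

$$
f_{c,i,k}=A^c_{i1}-\sum_{t\le k}w^c_t\,(y^c_{i1}+y^c_t-\rho^c)-z_{i1}.
$$

*The points.* To define $P_{c,i,k}$, set $z_{i1}=1/2$ and set all other coordinates of $I$ to zero. Set $z_t=1$ for $t\le k$ and $z_t=1/2$ for $t>k$.

Now consider any segment and suppress its index. Let $\delta$ be a small positive number if the segment is $c$, and let $\delta=0$ otherwise. Define

$$
D'=\bar D-w_{i1}-\sum_{t\le k}w_t,\quad D''=\bar D-\sum_tw_t,\quad
\alpha=\frac{1/2+w_{k+1}\delta}{D'},\quad\beta=\frac1{2D''}.
$$

Both $D'$ and $D''$ are total attractions of price vectors, so they are positive. Set $\rho=\alpha+\beta$ and $y_{i1}=\alpha$, with the other coordinates of $I$ equal to zero. On $J$, set

$$
y_t=\rho\ \ (t\le k),\qquad y_{k+1}=\beta+\delta,\qquad y_t=\beta\ \ (t>k+1).
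$$

*Feasibility.* The ordering constraints hold for small $\delta$. The equation in (1) reads $D'\alpha+D''\beta-w_{k+1}\delta=1$, which holds. We check (2) for three kinds of coordinates.

- If a coordinate has $(z,y)=(0,0)$, both right-hand sides are $0$. If it has $(z,y)=(1,\rho)$, both are $1$ by (1).
- For $(i,1)$, the right-hand side of (2a) is $D'\alpha-w_{k+1}\delta=1/2$. The right-hand side of (2b) is no larger, because $\min\{y,y'\}\ge\max\{0,y+y'-\rho\}$ on $[0,\rho]^2$.
- Let $t>k$, and first take $\delta=0$. The right-hand side of (2b) is $1/2-w_{i1}\min\{\alpha,\beta\}$. That of (2a) is $1/2+\min\{\alpha,\beta\}\sum_{t'}w_{t'}$, where $t'>k$ ranges over the coordinates of $J$ outside the product of $t$. This sum is nonempty because $k<T$. Both inequalities are strict, so they persist for small $\delta>0$.

*The zero pattern.* At $P_{c,i,k}$, substitution gives:

- $f_{c,i,k}=w^c_{k+1}\delta>0$;
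- $f_{c',i,k}=0$ for $c'\ne c$;
- $f_{c',i,k'}=0$ for all $c'$ and all $k'>k$;
- $f_{c',i',k'}=\sum_{t\le k'}w^{c'}_t(\rho^{c'}-y^{c'}_t)=0$ for all $c'$, all $i'\ne i$, and all $k'\le k$.

For any two distinct triples, one of the two cross values is therefore zero. Each $f_{c,i,k}$ also vanishes at the feasible point obtained with $\delta=0$ in every segment. Lemma 1 applies. ∎

## EC.2. Proof of Proposition 1

In this section, $(x,y)$ denotes a point of the grid $\{0,\dots,K-1\}^2$, and $[\,\cdot\,]$ denotes the indicator of a condition. For $w\in\mathbb R_+^{K-1}$, put $Y_y=\sum_{t\le y}w_t$. For a reference point $o=(r,h)$ of the grid, define

$$
E=[x\ge r]-[y\ge h],\qquad M^w=(Y_h-Y_y)E,\qquad M=(h-y)E.
$$

The functions $M^w$ and $M$ are nonnegative.

For a signed measure $\mu$ on the grid, write $\mu(f)$ for the integral of $f$. Given a family $\mathcal B$ of nonnegative functions, call $\mu$ *admissible* if $\mu(f)\ge0$ for all $f\in\mathcal B$. The next lemma is a form of Yannakakis's construction.

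**Lemma 2.** *If $\mu(M^w)\ge0$ for every reference point and every admissible $\mu$, then $\operatorname{xc}(Q(w))\le|\mathcal B|+3K$.*

*Proof.* Treat $\mu$ as a vector of free variables. Impose admissibility, the ordering constraints on $u$ and $v$, and

$$
\rho=\mu(1),\quad u_r=\mu([x\ge r]),\quad v_t=\mu([y\ge t]),\quad \eta_r\le\mu([x\ge r]Y_y).
$$

The inequality $\mu(M^w)\ge0$ gives $\eta_r\le Y_hu_r+\sum_{t>h}w_tv_t$. Since $v$ is sorted, the minimum of the right-hand side over $h$ is $\sum_tw_t\min\{u_r,v_t\}$. Thus the system projects into $Q(w)$.

Conversely, take a point of $Q(w)$. Let $\mu$ be the image of Lebesgue measure on $(0,\rho]$ under

$$
\omega\mapsto(\#\{r:u_r\ge\omega\},\ \#\{t:v_t\ge\omega\}).
$$

This measure is nonnegative and hence admissible. It satisfies the equations, and $\mu([x\ge r]Y_y)=\sum_tw_t\min\{u_r,v_t\}$. ∎

An *$\ell$-block* is a level set of $(\lfloor x/\ell\rfloor,\lfloor y/\ell\rfloor)$. A row fixes $y$, and a column fixes $x$. Call a function on a block *simple* if it is the sum of a nonnegative function of $y$ and a nonnegative function that is affine in $y$ on each column.

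The simple functions form a cone with at most $3\ell$ generators. These are the row indicators, and the products of each column indicator with $y-y_{\min}$ and with $y_{\max}-y$. We use two facts.

**(F1)** $M$ is simple on every block that does not contain $o$. Indeed, either $[x\ge r]$ or $[y\ge h]$ is constant there.

**(F2)** If $|y-h|\le L$ on a block, then $2L-M$ is simple there, because

$$
2L-M=\bigl(L-\max\{0,y-h\}\bigr)+\bigl(L-[x\ge r](h-y)\bigr).
$$

### EC.2.1. Unit weights

**Lemma 3.** *If $K\ge2$ is a power of two and $w=\mathbf 1\in\mathbb R^{K-1}$, then $\operatorname{xc}(Q(w))\le72K\log K+3K$.*

*Proof.* We work on $\mathbb Z^2$ and restrict to the grid at the end.

For each $\ell\in\{1,2,4,\dots,K/2\}$, group the $\ell$-blocks into orbits under translation by $(-12\ell,12\ell)$. An orbit is determined by the sum of the two block indices and by the second index modulo $12$. Hence at most $24K/\ell$ orbits meet the grid. For each such orbit, put in $\mathcal B$ each generator of the simple functions, repeated on all blocks of the orbit and zero elsewhere. Then $|\mathcal B|\le72K\log K$.

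Fix $o=(r,h)$. At scale $\ell$, define

$$
\alpha=\lfloor x/\ell\rfloor-\lfloor r/\ell\rfloor,\qquad
\beta=\lfloor y/\ell\rfloor-\lfloor h/\ell\rfloor,\qquad
S_\ell=\{|\alpha+\beta|\le1\}.
$$

Each offset differs by at most one from twice the corresponding offset at scale $2\ell$. Therefore $S_\ell\subseteq S_{2\ell}$.

Let $\Phi_\ell$ be the function that vanishes off $S_\ell$, has period $(-6\ell,6\ell)$, and equals $M$ on $S_\ell\cap\{-3\ell<y-h\le3\ell\}$. At points of $S_\ell$ with $|\beta|\ge2$, the offsets have opposite signs, so $M=|y-h|$. Consequently, on an $\ell$-block of $S_\ell$:

- if $\beta\equiv0,\pm1\pmod 6$, then $\Phi_\ell$ is a translate of $M$ on a block where $|y-h|<2\ell$;
- otherwise, $\Phi_\ell=\operatorname{dist}(y-h,6\ell\mathbb Z)$.

The difference $\Phi_{2\ell}-\Phi_\ell$ has period $(-12\ell,12\ell)$. We claim that it is simple on every $\ell$-block.

On a block outside $S_\ell$, the difference equals $\Phi_{2\ell}$. This is either a nonnegative function of $y$, or a translate of $M$ on an $\ell$-block outside $S_\ell$. In the latter case (F1) applies.

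For a block inside $S_\ell$, periodicity lets us assume $-6<\beta\le6$. There are three cases.

- If $|\beta|\le1$, both functions equal $M$.
- If $2\le|\beta|\le4$, the difference is $\operatorname{dist}(y-h,12\ell\mathbb Z)-\operatorname{dist}(y-h,6\ell\mathbb Z)$, a nonnegative function of $y$.
- If $|\beta|\ge5$, then $\Phi_{2\ell}=\operatorname{dist}(y-h,12\ell\mathbb Z)\ge4\ell$, and $4\ell-\Phi_\ell$ is simple by (F2).

This proves the claim, so each difference lies in the cone generated by $\mathcal B$. So does $\Phi_1$, which is nonnegative and has period $(-12,12)$. On the grid,

$$
M=\Phi_K=\Phi_1+\sum_{\ell\in\{1,2,4,\dots,K/2\}}(\Phi_{2\ell}-\Phi_\ell).
$$

Lemma 2 completes the proof. ∎

### EC.2.2. Real weights close to one

**Lemma 4.** *Let $K=2^{k^3}$ for an integer $k\ge3$, and let $w\in[1,1+K^{-2}]^{K-1}$. Then $\operatorname{xc}(Q(w))\le K\,2^{O(k^2)}$.*

*Proof.* Write $Y_y=y+\theta_y/K$, so that $\theta_y\in[0,1]$ and

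$$
M^w=M+K^{-1}(\theta_h-\theta_y)E.
$$

Put $G=2^{k^2}$, so that $K=G^k$. We construct a family $\mathcal B$ of size $K2^{O(k^2)}$ such that every reference point and every admissible $\mu$ satisfy

$$
\sigma:=\mu(M)\ge0,\qquad|\mu((\theta_h-\theta_y)E)|\le(3+4k^2G)\,\sigma.\tag{3}
$$

Since $3+4k^2G\le K$, Lemma 2 then gives the result.

**Step 1: Statistics of a grid point.** Write $x$ and $y$ in base $G$, with digits $x_1,\dots,x_k$ and $y_1,\dots,y_k$, most significant first. Let $\hat x_i,\hat y_i\in\{0,\dots,2^k-1\}^k$ be the base-$2^k$ expansions of these digits, and put $\hat x_0=0$. Define

$$
s_i=\hat x_i+\hat y_i,\qquad t_i=s_i+\hat x_{i-1},\qquad e_i=y_i\bmod4.
$$

For $i<k$, define

$$
\nu_i=\|s_{i+1}+t_{i+1}\|_2^2=\|2s_{i+1}+\hat x_i\|_2^2=\|2t_{i+1}-\hat x_i\|_2^2.\tag{4}
$$

Each $s_i$ and $t_i$ takes at most $3^kG$ values. Each $\nu_i$ takes $2^{O(k)}$ values.

For $j\in\{1,\dots,k\}$, put $\ell_j=G^{k-j}$. A *piece of level $j$* is a level set of $((s_i,e_i)_{i<j},x_j,y_j)$. It is a union of $\ell_j$-blocks. A row of the piece also fixes $y\bmod\ell_j$, and a column also fixes $x\bmod\ell_j$.

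For $j\ge2$, let

$$
\kappa_j=(e_1,\dots,e_{j-1};\ \nu_1,\dots,\nu_{j-2};\ x_{j-1},x_j;\ y\bmod G\ell_j).
$$

At level $j$, an *$s$-class* is a level set of $(\kappa_j,s_1,\dots,s_{j-1})$, and a *$t$-class* is a level set of $(\kappa_j,t_1,\dots,t_{j-1})$.

Suppose that an $s$-class $S$ meets a $t$-class $T$. On $S\cap T$, the digits $x_1,\dots,x_{j-1}$ are fixed by $\hat x_i=t_{i+1}-s_{i+1}$ and by $\kappa_j$. The $s_i$ and $\kappa_j$ then fix $y$. Denote this value by $y(S,T)$.

Finally, for $1\le i<j$, define the two *views*

$$
V_{ij}=(\kappa_j,x_i,s_1,\dots,s_{j-1}),\qquad
W_{ij}=(\kappa_j,x_i,s_1,\dots,s_i,t_{i+1},\dots,t_{j-1}).
$$

**Step 2: The family $\mathcal B$.** It contains three kinds of functions.

(a) For each piece, it contains the generators of the simple functions, repeated on all blocks of the piece and zero elsewhere.

(b) It contains $\theta_y1_U$ and $(1-\theta_y)1_U$ whenever $U$ is a row of a piece, a column of a piece, or a level set of a view.

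(c) For each $t$-class $T$, it contains the two functions

$$
\sum_{S}1_S-1_T\ \pm\ \sum_{S}(\theta_y-\theta_{y(S,T)})1_S,
$$

where $S$ ranges over the $s$-classes of the same level that meet $T$.

The classes $S$ in (c) are disjoint and cover $T$. Thus the functions in (c) vanish on $T$ and outside $\bigcup S$. Elsewhere they equal $1\pm(\theta_y-\theta_{y(S,T)})\ge0$.

Each view takes at most $G^{k+3}2^{O(k^2)}$ values. The same bound holds for the total number of rows and columns of the pieces at each level. There are $O(k^2)$ views and $k$ levels, so $|\mathcal B|\le K2^{O(k^2)}$.

Fix an admissible $\mu$. By (b), if $U$ is a disjoint union of sets listed there, then

$$
|\mu((\theta_y-\vartheta)1_U)|\le\mu(U)\qquad\text{for every constant }\vartheta\in[0,1].\tag{5}
$$

Also by (b), $\mu$ is a nonnegative measure on the sets determined by any single view. It need not be monotone on arbitrary sets, so we name the view whenever we use this property.

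**Step 3: Telescoping.** Fix $o=(r,h)$, with digits $r_i$ and $h_i$. Define

$$
F_j=\{s_i=s_i(o)\text{ and }e_i=e_i(o)\text{ for all }i\le j\},\qquad B_j=F_j\cap\{x_j\ne r_j\}.
$$

Let $\varphi_j$ replace the first $j$ digits of both coordinates by those of $o$. For $f\in\{M,E\}$, put $f^j=1_{F_j}\cdot(f\circ\varphi_j)$. Then $f^0=f$, and $f^k=0$ because $f(o)=0$. Hence

$$
f=\sum_{j=1}^k(f^{j-1}-f^j).
$$

The $j$th term is supported on $F_{j-1}$, which is a union of pieces of level $j$. Let $\Pi$ be such a piece, with $(x_j,y_j)=(\alpha,\beta)$, and put

$$
\sigma_\Pi=\mu\bigl(1_\Pi(M^{j-1}-M^j)\bigr).
$$

The function $f^{j-1}-f^j$ is the same on all blocks of $\Pi$. If $(\alpha,\beta)=(r_j,h_j)$, it is zero. Otherwise, one of two cases occurs.

*Case 1: $\Pi\subseteq F_j$.* Here $\alpha-r_j=h_j-\beta$ is a nonzero multiple of four. These pieces partition $B_j$. On $\Pi$, the function $M^{j-1}$ depends only on $y\bmod\ell_j$ and exceeds $3\ell_j$, while $2\ell_j-M^j$ is simple by (F2). Therefore $\sigma_\Pi\ge\mu(\Pi)\ge0$.

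On $\Pi$ we also have $E^{j-1}-E^j=\pm1-1_U+1_{U'}$, where $U$ is a union of columns and $U'$ is a union of rows. By (5), this piece contributes at most $3\sigma_\Pi$ in absolute value to $\mu((\theta_h-\theta_y)E)$.

*Case 2: $\Pi\cap F_j=\emptyset$.* Here $f^{j-1}-f^j$ copies $f$ from a block not containing $o$. Let $U$ be the part of $\Pi$ where $M^{j-1}>0$. It is a union of columns if $\beta\ne h_j$, and a union of rows otherwise. In both situations $M^{j-1}-1_U$ is simple, so $\sigma_\Pi\ge\mu(U)\ge0$.

The function $E^{j-1}$ is constantly $1$ or constantly $-1$ on $U$, so $U$ contributes at most $\sigma_\Pi$ in absolute value. On the rest of $\Pi$ it vanishes, with one exception. If $\beta=h_j$ and $\alpha<r_j$, it equals $-1$ on the row

$$
R_{j\alpha}=F_{j-1}\cap\{x_j=\alpha,\ y\equiv h\ (\mathrm{mod}\ G\ell_j)\}.
$$

The numbers $\sigma_\Pi$ are nonnegative and sum to $\sigma$. We conclude that $\sigma\ge0$, that $\mu(B_j)\le\sigma$ for each $j$, and that

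$$
|\mu((\theta_h-\theta_y)E)|\le3\sigma+\sum_{j=1}^k\sum_{\alpha<r_j}\bigl|\mu((\theta_y-\theta_h)1_{R_{j\alpha}})\bigr|.\tag{6}
$$

**Step 4: The exceptional rows.** We show that each term of the double sum in (6) is at most $4k\sigma$. This proves (3).

For $j=1$ the term is zero, because $y=h$ on the row. Fix $j\ge2$ and $\alpha<r_j$. Let $o'$ be $o$ with the digit $r_j$ replaced by $\alpha$. Let $S^*$ and $T^*$ be the level-$j$ classes containing $o'$. Then $S^*\subseteq R_{j\alpha}$ and $y(S^*,T^*)=h$.

Call an $s$-class *remote* if it is contained in some $B_i$ with $i<j$. The view $V_{ij}$ determines both $B_i$ and all the $s$-classes. Thus the classes inside $B_i$ have total mass at most $\mu(B_i)$, and

$$
\sum_{S\text{ remote}}\mu(S)\le k\sigma.\tag{7}
$$

*Claim 1: The set $R_{j\alpha}\setminus S^*$ is a union of remote classes.*

The row $R_{j\alpha}$ is a union of $s$-classes, all with the same $s_1,\dots,s_{j-1}$ as $o$. A class other than $S^*$ has either $x_{j-1}\ne r_{j-1}$, or $\nu_i\ne\nu_i(o)$ for some $i\le j-2$. In the first case it lies in $B_{j-1}$. In the second, (4) forces $x_i\ne r_i$ throughout the class, so it lies in $B_i$.

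*Claim 2: Every $s$-class $S\ne S^*$ that meets $T^*$ is remote.*

Take $q\in S\cap T^*$. Since $s_l=t_l-\hat x_{l-1}$ and $S\ne S^*$, there is a least $i\le j-2$ with $x_i(q)\ne r_i$. Then $s_l(q)=s_l(o)$ for $l\le i$, so $S\subseteq F_i$.

Suppose that some $q'\in S$ has $x_i(q')=r_i$. Put $s=s_{i+1}(q)=s_{i+1}(q')$ and $t=t_{i+1}(q)=t_{i+1}(o')$. The points $q'$, $o'$, and $q$ have the same value of $\nu_i$. Applying (4) to them, in that order, gives

$$
\|2s+\hat r_i\|_2=\|2t-\hat r_i\|_2=\|s+t\|_2.
$$

The third vector is the midpoint of the first two. By strict convexity of the Euclidean ball, all three coincide. Hence $\hat r_i=t-s=\hat x_i(q)$, a contradiction. Therefore $S\subseteq B_i$.

*Claim 3: $\mu(S^*)-\mu(T^*)\le k\sigma$.*

For $1\le i<j$, let $C_i$ be the level set of $(\kappa_j,s_1,\dots,s_i,t_{i+1},\dots,t_{j-1})$ containing $o'$. Then $C_1=T^*$ and $C_{j-1}=S^*$. A point of $C_{i+1}$ lies in $C_i$ if $x_i=r_i$, and in $B_i$ otherwise. The view $W_{ij}$ determines all three sets, because $s_{i+1}=t_{i+1}-\hat x_i$. Hence $\mu(C_{i+1})\le\mu(C_i)+\sigma$. Summing over $i$ proves the claim.

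Now apply $\mu$ to the two functions in (c) for $T^*$. Isolating the term of $S^*$ and bounding the other terms by (5) gives

$$
|\mu((\theta_y-\theta_h)1_{S^*})|
\le\mu(S^*)-\mu(T^*)+2\sum_{S\ne S^*,\ S\cap T^*\ne\emptyset}\mu(S)\le3k\sigma.
$$

The last inequality uses Claims 2 and 3 and (7). By Claim 1, (5), and (7), the remainder $R_{j\alpha}\setminus S^*$ contributes at most $k\sigma$. The total is at most $4k\sigma$, as required. ∎

### EC.2.3. General weights

**Proof of Proposition 1.** We use two observations. First, padding $u$ and $v$ with zeros lets a lifting for longer vectors serve for shorter ones. Second, if $w=\sum_l\gamma_lw^l$ with $\gamma_l>0$ and $w^l\ge0$, then $Q(w)$ is described by

$$
\eta=\sum_l\gamma_l\eta^l,\qquad(\rho,u,v,\eta^l)\in Q(w^l)\ \text{ for all } l.
$$

(i) Binary expansion reduces the claim to $L$ weight vectors with entries in $\{0,1\}$. For each one, apply Lemma 3 to $u$ and the selected subsequence of $v$, with $K<2d$. Also impose the ordering constraints on all of $v$. The total size is $O(Ld\log d)$.

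(ii) Scale so that $\min_tw_t=1$. Choose the least $k\ge3$ with $K=2^{k^3}\ge d$. Then $k=O(\log^{1/3}d)$ and $K\le d\,2^{O(k^2)}$. Write

$$
w_t=w'_t+K^{-2}N_t,\qquad N_t=\lfloor K^2(w_t-1)\rfloor.
$$

Lemma 4 applies to $w'$, extended by ones, and gives size $d\,2^{O(\log^{2/3}d)}$. The integers $N_t$ have $O(\log d+\log\Lambda)$ bits, so part (i) gives size $O(d\log^2d+d\log d\log\Lambda)$ for them. The term $d\log^2d$ is absorbed by the first bound. ∎

## EC.3. Proof of Theorem 2

Fix a segment. For each ordered pair $i\ne j$, introduce variables satisfying, for all $k\in[d-1]$,

$$
\eta^-_{ijk}\le\sum_rw_{jr}\min\{y_{ik},y_{jr}\},\qquad
\eta^+_{ijk}\le\sum_rw_{jr}\min\{y_{ik},\rho-y_{jr}\}.
$$

Under (1), the first system is a copy of $Q(w_j)$. The second is a copy of $Q$ with the weights in reverse order.

Since $\max\{0,y+y'-\rho\}=y-\min\{y,\rho-y'\}$, we replace (2) by

$$
A_{ik}-\sum_{j\ne i}\eta^-_{ijk}\ \le\ z_{ik}\ \le\ A_{ik}-\sum_{j\ne i}\Bigl(y_{ik}\sum_rw_{jr}-\eta^+_{ijk}\Bigr).
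$$

Increasing any $\eta$ weakens these constraints, and all the $\eta$ can attain their upper bounds simultaneously. The projection is therefore exactly (2).

For fixed $c$ and $i$, we have used $2(n-1)$ copies of $Q$ and $O(nd)$ further inequalities. Proposition 1(ii) bounds the total by $n\,g(d,\Lambda)$ for a suitable $C$. Summing over the $mn$ choices of $c$ and $i$ proves the bound for $\mathcal R$. ∎

## EC.4. Proof of Theorem 3

Number the unary coordinates of the products $j\ne i$ by $t=1,\dots,T$ as in Section EC.1, where now $T=(n-1)(d-1)$. Each $y_t=\rho z_t$ is a linear function of $s$.

For $l\in[d]$, put $\bar D_l=\bar D-\sum_{r<l}w_{ir}$. At every price vector, the identity $\lambda_{il}=\rho D\lambda_{il}$ gives

$$
\bar D_ls_{il}-\lambda_{il}=\rho\sum_tw_t\lambda_{il}z_t.
$$

For $k\in\{0,\dots,T-1\}$, define the linear function

$$
f_{l,k}=\bar D_ls_{il}-\lambda_{il}+\sum_{t\le k}w_t(\rho-s_{il}-y_t).
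$$

At a price vector, its value is

$$
\rho\sum_{t\le k}w_t(1-\lambda_{il})(1-z_t)+\rho\sum_{t>k}w_t\lambda_{il}z_t.
$$

This is nonnegative, and it vanishes when $z_t=1$ exactly for $t\le k$. Thus $f_{l,k}$ has minimum zero on $\mathcal H_i$.

Let $P_{l,k}$ be the point at which product $i$ has price level $l$ and $z_t=1$ exactly for $t\le k+1$. At this point:

- $f_{l,k}=\rho w_{k+1}>0$;
- $f_{l,k'}=0$ for $k'>k$;
- $f_{l',k'}=0$ for $l'\ne l$ and $k'\le k$.

The $dT$ pairs $(f_{l,k},P_{l,k})$ therefore satisfy Lemma 1, and $\operatorname{xc}(\mathcal H_i)\ge(n-1)d(d-1)$. ∎
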